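\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}

\title{A Note on Diethe's Bound for the Kullback-Leibler Divergence
between von Mises-Fisher distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Diethe's upper bound on the Kullback-Leibler (KL) divergence between two
von Mises-Fisher (VMF) distributions is false as stated, in every odd
dimension $d\ge3$. We give a short elementary proof that it holds,
unchanged, whenever the posterior is at least as concentrated as the prior,
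and we prove a replacement that is valid for all parameters.
\end{abstract}

\section{Introduction}
The VMF distribution, which goes back to \cite{Fisher53} in three
dimensions, is a standard model for random unit vectors in $\Reals^d$
\cite{Mardia00}. The main theorem of \cite{Diethe15} asserts an explicit
upper bound on the KL-divergence between two such distributions, and a
variant of it has since been proposed for training image segmentation models
\cite{Park24}. That theorem cannot be proved at full strength, because the
asserted bound can be negative. We prove it under one extra hypothesis, that
the posterior is at least as concentrated as the prior, and describe what
happens otherwise.

The closest earlier result is the exact formula for the divergence, which
appears in \cite{Kasarapu15,Kitagawa22,Najafi26}, and for equal
concentrations in \cite{Hashimoto18}. Our argument starts from this known
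formula, which we rederive. The contribution here is to compare it with the
bound of \cite{Diethe15}, for which we know of no earlier valid proof or
refutation. The comparison needs no Bessel functions, exponential integrals
or incomplete Gamma functions.

\section{Preliminaries}
\subsection{Definitions}
Logarithms are natural, a prime denotes transposition, and $z_+=\max(z,0)$.
For $z>0$ put $f_0(z)=1$ and
\begin{align}\label{eq:f}
 f_n(z)=\sum_{m=0}^{n}\frac{z^m}{m!}-n(n+1)\log\frac{z}{n}-n^2,
 \qquad n=1,2,\dots
\end{align}

\begin{lemma}\label{lem:f}
For every integer $n\ge0$ and every $z>0$, we have $f_n(z)>0$.
\end{lemma}
\begin{proof}
Taking $u=y/2$ in $\log u\le u-1$ gives
\begin{align}\label{eq:tangent}
 y\ge 2+2\log(y/2),\qquad y>0.
\end{align}
Hence $f_1(z)=z-2\log z\ge2-2\log2>0$. For $n\ge2$,
\begin{align*}
 f_n(z)-f_{n-1}(z)
 =\left[\frac{z^n}{n!}-2n\log\frac zn-n\right]
 +(n-1)\left[n\log\frac{n}{n-1}-1\right].
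\end{align*}
The second bracket is non-negative, since $\log(1-1/n)\le-1/n$. For the
first, the inequality of arithmetic and geometric means gives
$(n-1)!\le(n/2)^{n-1}$, so by \eqref{eq:tangent},
\begin{align*}
 \frac{z^n}{n!}\ge2+2\log\frac{z^n}{2\cdot n!}
 \ge2+(n-2)\log4+2n\log\frac zn\ge n+2n\log\frac zn .
\end{align*}
Thus $f_n(z)\ge f_{n-1}(z)\ge\dots\ge f_1(z)>0$.
\end{proof}

\subsection{The von Mises-Fisher (VMF) distribution}
Let $d\ge2$. All integrals are over the unit sphere
$S^{d-1}\subset\Reals^d$, with respect to surface measure. The distribution
$M_d(\mub,\kappa)$, with mean direction $\mub\in S^{d-1}$ and concentration
$\kappa\ge0$, has density $e^{\kappa\mub'\x}/Z(\kappa)$, where
\begin{align}\label{eq:Z}
 Z(\kappa)=\int e^{\kappa\mub'\x}\,d\x=\int\cosh(\kappa\mub'\x)\,d\x .
\end{align}
The second equality comes from the symmetry $\x\mapsto-\x$, and shows that
$Z$ is increasing. By rotation invariance, $Z$ does not depend on $\mub$.

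The density is unchanged when the component of $\x$ orthogonal to $\mub$ is
negated, so the mean is a multiple of $\mub$,
\begin{align}\label{eq:mean}
 \EE[\x]=r(\kappa)\mub,\qquad
 r(\kappa)=\EE[\mub'\x]
 =\frac{1}{Z(\kappa)}\int(\mub'\x)\sinh(\kappa\mub'\x)\,d\x .
\end{align}
Here $0\le r(\kappa)<1$, because the last integrand is non-negative and
$\mub'\x<1$ almost surely.

For densities $q$ and $p$, the KL-divergence is
\begin{align}\label{eq:kl}
 \KL(q\|p)=\EE_{\x\sim q}\left[\log\frac{q(\x)}{p(\x)}\right],
\end{align}
which is non-negative by Jensen's inequality.

\section{KL-Divergence for the VMF Distribution}
\subsection{General Case}
Take a prior $p$ and a posterior $q$ given by
\begin{align*}
 p\sim M_d(\mub_p,\kappa_p),\qquad q\sim M_d(\mub_q,\kappa_q),
\end{align*}
and write $\rho=\mub_p'\mub_q\in[-1,1]$. For $\kappa_p,\kappa_q>0$ and an
integer $n\ge0$, let
\begin{align}\label{eq:B}
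 B_n&=\kappa_q-\kappa_p\rho+(n+1)\log\kappa_q
      +\sum_{m=1}^{n}\frac{\kappa_q^m}{m!}\notag\\
    &\qquad-(n+1)^2\log\kappa_p+n(n+1)\log n-n^2+1,
\end{align}
with $0\log0=0$. The theorem of \cite{Diethe15} asserts that
$\KL(q\|p)\le B_n$ when $d$ is odd and $n=(d-3)/2$. In the notation used
there, $d^\diamond=n$, $d^\bullet=n+1$ and $(d^2-2d+1)/4=(n+1)^2$. The
following is a corrected statement.

\begin{theorem}\label{thm:main}
Let $d\ge2$. If $\kappa_q\ge\kappa_p>0$, then for every integer
$n\ge0$,\footnote{Since $n$ is arbitrary, this also covers the proposal in
\cite{Diethe15} to treat even $d$ by passing to dimension $d+1$.}
\begin{align}\label{eq:main}
 \KL(q\|p)\le\kappa_q-\kappa_p\rho<B_n .
\end{align}
For all $\kappa_p,\kappa_q\ge0$,
\begin{align}\label{eq:all}
 \KL(q\|p)\le\kappa_q-\kappa_p\rho+2(\kappa_p-\kappa_q)_+ .
\end{align}
\end{theorem}

\begin{proof}
From \eqref{eq:kl} and \eqref{eq:mean} we obtain the exact formula of
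\cite{Kasarapu15,Kitagawa22,Najafi26},
\begin{align}\label{eq:exact}
 \KL(q\|p)=\log\frac{Z(\kappa_p)}{Z(\kappa_q)}
           +r(\kappa_q)(\kappa_q-\kappa_p\rho).
\end{align}
Suppose that $\kappa_q\ge\kappa_p\ge0$. Then $Z(\kappa_p)\le Z(\kappa_q)$,
$\kappa_q-\kappa_p\rho\ge0$ and $r(\kappa_q)<1$, so
$\KL(q\|p)\le\kappa_q-\kappa_p\rho$. If also $\kappa_p>0$, then
\begin{align}
 B_n&=\kappa_q-\kappa_p\rho+(n+1)^2\log\frac{\kappa_q}{\kappa_p}
      +f_n(\kappa_q)
      &&\mbox{(using \eqref{eq:f})}\label{eq:split}\\
    &>\kappa_q-\kappa_p\rho
      &&\mbox{(by Lemma \ref{lem:f}).}\notag
\end{align}
This proves \eqref{eq:main}, and \eqref{eq:all} in this case.

Now suppose that $\kappa_p>\kappa_q$. As $\mub'\x\le1$, the first integral
in \eqref{eq:Z} gives $Z(\kappa_p)\le e^{\kappa_p-\kappa_q}Z(\kappa_q)$.
Using \eqref{eq:exact} and $0\le r(\kappa_q)<1$,
\begin{align*}
 \KL(q\|p)\le\kappa_p-\kappa_q+r(\kappa_q)\kappa_p(1-\rho)
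 \le\kappa_p-\kappa_q+\kappa_p(1-\rho),
\end{align*}
which is \eqref{eq:all}.
\end{proof}

The hypothesis $\kappa_q\ge\kappa_p$ cannot be dropped from
\eqref{eq:main}. Take $d=5$, so that $n=1$, with $\mub_p=\mub_q=\mub$,
$\kappa_p=2$ and $\kappa_q=1$. Then
\begin{align*}
 B_1=-4\log2<0\le\KL(q\|p).
\end{align*}
This pair arises from a Bayesian update, since $q$ is the posterior after a
single observation from $M_d(\x,1)$ takes the value $-\mub$. One invalid
step in \cite{Diethe15} is the appeal to Jensen's inequality, which for $d=5$
reads $\log(1+\kappa_p)\le\log\kappa_p$. Another is the use of
$\EE[\x]=\mub_q$ in place of \eqref{eq:mean}.

The failure occurs in every odd dimension, and begins at a threshold in
$\kappa_p$.

\begin{proposition}\label{prop:fail}
Let $d\ge3$ be odd and $n=(d-3)/2$.
\begin{enumerate}
\item[(i)] For any fixed $\kappa_p>0$, $\mub_p$ and $\mub_q$, the inequality
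$\KL(q\|p)\le B_n$ fails for all sufficiently small $\kappa_q>0$.
\item[(ii)] For each $\kappa_q>0$ there is a finite $\kappa^*>\kappa_q$ such
that, for $\kappa_p>0$, the inequality holds for all $\mub_p,\mub_q$ if and
only if $\kappa_p\le\kappa^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:B}, $B_n\to-\infty$ as $\kappa_q\to0$, which gives (i). For
(ii), subtracting \eqref{eq:exact} from \eqref{eq:split} gives
\begin{align*}
 B_n-\KL(q\|p)&=(1-r(\kappa_q))(\kappa_q-\kappa_p\rho)
   +\log\frac{Z(\kappa_q)}{Z(\kappa_p)}\\
 &\qquad+(n+1)^2\log\frac{\kappa_q}{\kappa_p}+f_n(\kappa_q).
\end{align*}
This is smallest at $\rho=1$. There it is a continuous, strictly decreasing
function of $\kappa_p$, which equals $f_n(\kappa_q)>0$ at
$\kappa_p=\kappa_q$ and tends to $-\infty$ as $\kappa_p\to\infty$. Let
$\kappa^*$ be its unique zero.
\end{proof}

The limit used for (i) also refutes the variant stated in
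\cite[Theorem 2.2]{Park24}. Although $\kappa^*>\kappa_q$, no hypothesis of
the form $\kappa_p\le\lambda\kappa_q$ with a constant $\lambda>1$ suffices
for all odd $d$. Indeed, for $d=3$, $\rho=1$ and $\kappa_p=\lambda\kappa_q$,
we have $B_0=1-\log\lambda-(\lambda-1)\kappa_q$, which is negative for large
$\kappa_q$.

\subsection*{Special case: uniform prior}
The uniform prior corresponds to $\kappa_p=0$, so no posterior is less
concentrated than it.

\begin{corollary}\label{cor:uniform}
For $d\ge2$, a uniform prior $p$ and $\kappa_q>0$, we have
\begin{align*}
 \KL(q\|p)=r(\kappa_q)\kappa_q-\log\frac{Z(\kappa_q)}{Z(0)}<\kappa_q .
\end{align*}
\end{corollary}
\begin{proof}
Put $\kappa_p=0$ in \eqref{eq:exact}, and use $Z(\kappa_q)\ge Z(0)$ and
$r(\kappa_q)<1$.
\end{proof}

The equality is known \cite{Davidson18,Kitagawa22}. It replaces the value
$\kappa_q-(d/2-1)\log2$ given in the corollary of \cite{Diethe15}, which is
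negative for small $\kappa_q$ when $d\ge3$, and too large when $d=2$. That
the analytical expressions of \cite{Diethe15} rest on an approximation was
already remarked in \cite{Kitagawa22}, where the divergence is also shown to
be $O(\log\kappa_q)$ as $\kappa_q\to\infty$. Linear bounds such as ours are
therefore loose for highly concentrated posteriors.

\section{Conclusions}
The bound of \cite{Diethe15} is false without a restriction on the
concentrations. For $\kappa_q\ge\kappa_p>0$ it is true, because its first two
terms already bound the divergence and its remaining terms have a positive
sum. Replacing those remaining terms by $2(\kappa_p-\kappa_q)_+$ gives a
bound that holds for all concentrations and in every dimension $d\ge2$.

\end{document}
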